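\documentclass[letterpaper,11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{hyp}{Hypothesis}
\newtheorem{algo}{Algorithm}

\title{\bf Powered spectral screening and the computational cost of an unknown background in differential covariance analysis}
\author{Claude}
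\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential co-expression analysis looks for a module of genes whose covariances change between two conditions, against an unknown background covariance shared by both. We study how this background affects what can be computed. Consider two Gaussian samples of size $n$ on $p$ genes with bounded variances, where $n\le p\le n^{O(1)}$. On a module of about $m$ genes, the covariances differ by about $\delta=n^{-b}$ with $1/2<b<1$, so every individual change is below the noise level. The module genes have bounded background connectivity, and the covariances among the other genes are arbitrary. We introduce powered spectral screening. Given $m$ and $\delta$, it recovers the module exactly in polynomial time when $m\ge p^{1/4+b/2}n^{1/4+\eta}$, for any fixed $\eta>0$. The guarantee extends down to the minimax sample size $n\asymp\log p/\delta$, where the exponent of $p$ becomes $3/4$. Conversely, under a hardness hypothesis for non-Gaussian component analysis, no polynomial-time method can reliably detect the module when $1/\delta\le m\le p^{1/4+b/2}n^{-\eta}$, although exhaustive search recovers it on the hard instances. Sharper forms of these bounds show that the familiar spectral threshold survives an unknown background, up to a factor $n^\eta$, when $p\le n^2$. Under the same hypothesis, it is exceeded by a power of $n$ when $p\ge n^{2+\eta}$.
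\end{abstract}

\section{Introduction}

\subsection{Differential co-expression against an unknown background}

A disease can alter how genes vary together without altering their mean expression. Differential co-expression analysis therefore compares two covariance matrices $\Sigma_1$ and $\Sigma_2$ and asks which genes account for $D=\Sigma_1-\Sigma_2$. \citet{li2021} formulated this as the localization of a block. The difference is confined to an unknown set $\gcal$ of about $m$ genes, its entries need not share a sign or a size, and the two covariance matrices may themselves be dense. Their spectral screening method ranks the genes by the leading eigenvectors of an estimate of $D$.

The appeal of a spectral method is that it pools many small changes. Let $\delta$ be the size of the entries of $D$, let $n$ be the sample size, and let $p$ be the number of genes. When $n\delta^2\gg\log p$, pooling is unnecessary, because the entries can be tested one at a time \citep{cai2013,chang2017}. The regime of interest is $n\delta^2\le1$. The strong consistency theorem of \citet{li2021} does not reach it: for standardized genes, its signal condition forces $n\delta^2\gtrsim(p/m)^2\log p$. The sparse eigenvalue test of \citet{zhu2017} also pools entries, but sparse eigenvalues are hard to compute in general.

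If the shared background is the identity matrix, the problem becomes sparse principal component analysis (PCA). A rank-one module is then visible in the spectrum once
\begin{equation}\label{eq:bbp}
m\gg\sqrt{p/(n\delta^2)}
\end{equation}
\citep{baik2005,dorsi2020}. There is substantial evidence that polynomial-time methods cannot do much better when the entries are polynomially below the noise level \citep{berthet2013,brennan2019,ding2024}. Expression data, however, contain many co-expressed groups that have nothing to do with the disease. These groups cancel in $D$, but they can dominate the sampling error of its estimate. We ask how large a weak module must be before it can be found efficiently, whatever the other genes do.

\subsection{Main results and related work}

We work with Gaussian data, $n\le p\le n^{O(1)}$, and $\delta=n^{-b}$ for $1/2\le b<1$. In this summary, the module genes have bounded connectivity in the background. The covariance matrix of the other genes is arbitrary, apart from a bound on its diagonal.

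First, we give a polynomial-time algorithm that takes $m$ and $\delta$ as inputs and recovers $\gcal$ exactly when
\[
n\ge C\log p/\delta\qquad\text{and}\qquad m\ge p^{1/4+b/2}\,n^{1/4+\eta}.
\]
The first condition is necessary up to the constant. No bound on the rank of $D$ is needed. Second, we give a reduction from non-Gaussian component analysis. Under a hardness hypothesis for that problem, and for $b$ bounded away from $1/2$, polynomial-time detection is impossible when $1/\delta\le m\le p^{1/4+b/2}n^{-\eta}$.

At the optimal sample size, the two results place the computational threshold at $p^{3/4}$, within a factor $n^{1/4+o(1)}$. The threshold \eqref{eq:bbp} is about $\sqrt{np}$ there. Our precise bounds match up to $n^{o(1)}$ when $p\le n^2$ and when $p$ is an even power of $n$. They identify $p=n^2$ as the point beyond which the background has a polynomial cost.

The closest results concern robust versions of sparse PCA. \citet{kumar2026} allow a general covariance matrix with a sparse leading eigenvector. Their sample size is at least quadratic in the sparsity, which corresponds to $n\delta^2\gtrsim1$. \citet{dorsi2020} add small adversarial perturbations to white noise. They obtain recovery in time $p^{O(t)}$ when $n\delta\gtrsim t(p/m)^{1/t}$ and $p$ is somewhat larger than $n^t$, and they prove low-degree lower bounds. One can also regard the genes as points and apply list-decodable mean estimation \citep{dks2018}, with a similar tradeoff. At $n\asymp\log p/\delta$, these two approaches give polynomial time only for $m\ge p/\mathrm{polylog}(p)$. In the semi-random planted clique problem, an arbitrary graph on the remaining vertices costs at most logarithmic factors \citep{blasiok2024}. To our knowledge, neither of our bounds was known.

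Several of our ingredients have precedents. Entrywise powers and the connectivities built from them are standard in gene network analysis \citep{zhang2005,tesson2010}. Products over independent observations give unbiased spectral moments in \citet{kong2017}, and \citet{kumar2026} run a power method on fresh batches from every coordinate vector. Iterative filtering and moment matching come from robust statistics \citep{dks2017,dks2018}. Lemma~\ref{lem:flat} adapts the hardness amplification argument of \citet{nagda2025}, which builds on \citet{hirahara2024}. The main new step in the reduction is to imitate the low-order effects of one large module by adjusting many small, hidden modules of several different sizes.

\paragraph{Organization of the paper.} Section~\ref{sec:method} describes the algorithm, and Section~\ref{sec:tune} gives its tuning and its cost. The upper and lower bounds are stated in Section~\ref{sec:theory}. Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendix.

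\section{Methodology}\label{sec:method}

\paragraph{Notations.} We write $[p]=\{1,\dots,p\}$, and $\norm{\cdot}$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms. The submatrix of $X$ with rows $\gcal_1$ and columns $\gcal_2$ is $X_{\gcal_1,\gcal_2}$. The entrywise product is $X\circ Y$, and $X^{\circ q}$ is the $q$th entrywise power, with $X^{\circ0}$ the all-ones matrix. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite.

We observe $n$ independent vectors from each of $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. Put $D=\Sigma_1-\Sigma_2$ and $\Sigma=\Sigma_1+\Sigma_2$. Half of each sample is set aside. The rest is divided into \emph{batches}, each containing $n_0$ observations from each population. A batch gives unbiased estimates $\hat D$ and $\hat\Sigma$, namely the difference and the sum of its two sample second-moment matrices. The symbol $\med$ denotes the median of a statistic over $B$ repetitions on new batches.

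\subsection{Entrywise powers and hub removal}

The entrywise product $W$ of $q$ independent copies of $\hat D$ is unbiased for $D^{\circ q}$, which has the same support as $D$. Its signal has size $\theta=m\delta^q$. The appendix shows that a power iteration with a new copy of $W$ at each step suppresses the background when
\begin{equation}\label{eq:idea}
\theta^2n_0^q\gg V,\qquad\text{where } V=\sum_i c_i\ \text{ and }\ c_i=\sum_j\Sigma_{ij}^{2q}.
\end{equation}
We call $c_i$ the connectivity of gene $i$.

A dense background can make $V$ as large as $p^2$. However, $c_i$ can be estimated well once it exceeds $\sqrt{V}/n_0^q$. The average connectivity $V/p$ is above this level as long as $V\gg p^2n_0^{-2q}$. We can therefore delete highly connected genes, or hubs, until $V$ falls to about $p^2n^{-2q}$ or the remaining genes are no better connected than the module genes. A larger $q$ lowers this floor, but it also weakens the signal, since $n\delta^2\le1$. The two effects balance near $n^{2q}=p$.

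\subsection{Powered spectral screening}

\begin{algo}[Powered spectral screening]\label{algo:pss}
Given $m$, $\delta$, $\mu$ and the tuning parameters of Section~\ref{sec:tune}, use new batches in every round and step below.
\begin{enumerate}
\item (Hub removal) Set $\rcal_0=[p]$. For $r=1,\dots,R$, compute
\[
\hat c_i=\med\sum_{j\in\rcal_{r-1}}\prod_{l=1}^{2q}\hat\Sigma^{(l)}_{ij},
\qquad \rcal_r=\{i\in\rcal_{r-1}:\hat c_i\le2\tau_r\},
\]
where the $\hat\Sigma^{(l)}$ come from different batches. Put $\rcal=\rcal_R$.
\item (Spectral scores) Let each of $W_1,\dots,W_L$ be an entrywise product of $q$ new copies of $\hat D_{\rcal,\rcal}$. Compute
\[
s_i=\med\ \theta^{-L}(W_L\cdots W_1)_{ii},\qquad \scal=\{i\in\rcal:s_i>c_0^L/m\}.
\]
If $\scal$ is empty, return the empty set.
\item (Refinement) Estimate $\Sigma_{\scal,\scal}$ from the half samples that were set aside. Let $\hat P$ project onto the eigenvectors of this estimate with eigenvalues above $m\delta/(8\mu)$. Return
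\[
\hat\gcal=\big\{i\in[p]:\ \med\norm{\hat P\hat D_{\scal,i}}>\tfrac14\delta\sqrt{m/\mu}\big\}.
\]
\end{enumerate}
\end{algo}

The score $s_i$ estimates $\sum_k\lambda_k^Lu_{ki}^2$, where $(\lambda_k,u_k)$ are the eigenpairs of $D^{\circ q}_{\rcal,\rcal}/\theta$. As in \citet{li2021}, it thus measures the size of a weighted row of the eigenvector matrix. Step 3 restores the module genes that were lost in the first two steps.

\section{Tuning and computation}\label{sec:tune}

\subsection{Tuning parameter selection}

Fix constants $A\ge1$, $\mu\ge2$ and $0<\eta\le1$. Let $\kappa\ge1$ bound the background connectivity of the module, in the sense of Assumption~\ref{ass:background} below. Throughout, we write $\bar p=p/\kappa$ and assume
\begin{equation}\label{eq:standing}
n\le\bar p,\qquad m\le p\le n^A,\qquad \delta=n^{-b}\ \text{ with }\ 1/2\le b<1 .
\end{equation}
The quantities $p,m,\kappa$ and $b$ may vary with $n$. Our upper and lower thresholds are defined by
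\begin{equation}\label{eq:thresholds}
m_+^2=\kappa^2\min_{q\ge1,\ n^q\le\bar p}\frac{\bar p+\bar p^{\,2}n^{-2q}}{(n\delta^2)^q},
\qquad
m_-^2=\kappa^2\inf_{q\ge1}\frac{\bar p+\bar p^{\,3/2}n^{-q}}{(n\delta^2)^q},
\end{equation}
where $q$ ranges over integers. The algorithm uses a power $q$ that attains the first minimum, so $q\le A$. With $\theta=m\delta^q$, the other parameters are
\[
R=\lceil(A+1)/\eta\rceil,\qquad \tau_*=\theta^2n^{q-\eta/2}/p,\qquad \tau_r=n^{\eta(R-r)}\tau_*,\qquad c_0=\tfrac12(4\mu)^{-q-1}.
\]
The length $L$ is the least even integer with $L\ge1+3q/\eta$. Finally, $B=\lceil10\log p\rceil$ and $n_0=\lfloor n/\{2(2qR+qL+1)B\}\rfloor$, so $n_0\asymp n/\log p$. These values are chosen to simplify the proofs.

\subsection{Complexity analysis}

No $p\times p$ matrix needs to be formed. A batch estimate is the product of a $p\times2n_0$ matrix and a $2n_0\times p$ matrix. An entrywise product of $k$ estimates has a similar factorization with inner dimension $(2n_0)^k$. One repetition of Step 1 or Step 2 therefore costs $O(pn_0^{2q})$ operations, using $n^q\le p$. Step 3 needs one singular value decomposition, which costs $O(pn^2)$. The total is $O(pn^{2q})$, and this is never more than $O(p^3)$. When $\bar p<n^2$ we have $q=1$, and the cost $O(pn^2)$ is that of the compressed method of \citet{li2021}.

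\section{Theoretical properties}\label{sec:theory}

We first show that Algorithm~\ref{algo:pss} recovers the module exactly. We then give the computational lower bound, and finally the limit for unrestricted computation.

\begin{ass}\label{ass:model}
The two samples are independent and Gaussian with mean zero. Their covariance matrices are $\Sigma_1=\Sigma_0+S_1$ and $\Sigma_2=\Sigma_0+S_2$, where $\Sigma_0,S_1,S_2$ are positive semidefinite and $\max_i\Sigma_{0,ii}\le1$.
\end{ass}

\begin{ass}[Differential module]\label{ass:module}
There is a set $\gcal$, possibly empty, with $|\gcal|\le2m$, such that $S_1$ and $S_2$ vanish outside $\gcal\times\gcal$. For every $i\in\gcal$,
\[
(S_1+S_2)_{ii}\le\delta\qquad\text{and}\qquad\sum_jD_{ij}^2\ge m\delta^2/\mu .
\]
\end{ass}

Thus $|D_{ij}|\le\delta$, and each module gene has changes of that order with a constant fraction of the module. The signs and the rank of $D$ are unrestricted.

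\begin{ass}[Background connectivity of the module]\label{ass:background}
The background satisfies $\norm{(\Sigma_0)_{\gcal,\gcal}}\le\kappa$ and $\norm{(\Sigma_0)_{\gcal,[p]}}_F^2\le\kappa|\gcal|$.
\end{ass}

This holds, for example, if $\sum_j|\Sigma_{0,ij}|\le\kappa$ for each $i\in\gcal$. It places no condition on the covariances among genes outside $\gcal$.

\begin{thm}[Strong consistency of powered spectral screening]\label{thm:upper}
Suppose that \eqref{eq:standing} and Assumptions~\ref{ass:model}--\ref{ass:background} hold. There is a constant $C_1$, depending only on $A,\mu,\eta$, such that if $n\ge C_1$,
\[
n\delta\ge C_1\log p\qquad\text{and}\qquad m\ge n^\eta m_+,
\]
then Algorithm~\ref{algo:pss} returns $\hat\gcal=\gcal$ with probability at least $1-1/p$.
\end{thm}

For a larger module, the covariances between $\gcal$ and the other genes can also be left unrestricted.

\begin{coro}\label{coro:free}
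Let $n\le p\le n^A$ and $m\le p$. Suppose that Assumptions~\ref{ass:model} and~\ref{ass:module} hold and that $\norm{(\Sigma_0)_{\gcal,\gcal}}\le\kappa_0$ for a constant $\kappa_0\ge1$. If $C_1\log p/n\le\delta\le n^{-1/2}$ and $m\ge p^{4/5}n^{1/5+\eta}$, then for large $n$, Algorithm~\ref{algo:pss} with $\kappa=\mu\kappa_0p/m$ recovers $\gcal$ with probability at least $1-1/p$.
\end{coro}

Our lower bound rests on the hardness of finding a non-Gaussian direction. Let $h_k$ be the orthonormal Hermite polynomials for $N(0,1)$. A \emph{hidden direction problem} in dimension $d$ is specified by laws $\nu_1,\dots,\nu_g$ on $\bR$ and sample sizes $N_1,\dots,N_g$. One observes $g$ labeled groups of vectors, with $N_j$ vectors in group $j$. Under the null, all vectors are independent $N(0,I_d)$. Under the alternative, one uniformly random unit vector $v$ is drawn. Given $v$, the vectors are independent, and those in group $j$ have law $\nu_j$ along $v$ and an independent standard Gaussian component orthogonal to $v$.

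A polynomial-time algorithm here may use real arithmetic, Gaussian and uniform random numbers, and advice of polynomial length that depends on the problem size.

\begin{hyp}\label{hyp:ngca}
Fix $g$ and $\zeta>0$. Consider hidden direction problems along any sequence $d\to\infty$. Suppose that the sample sizes are polynomial in $d$, that the $\nu_j$ have uniformly Lipschitz densities, and that
\begin{equation}\label{eq:hermite}
\beta_k:=\sum_{j=1}^gN_j\Big(\int h_k\,d\nu_j\Big)^2\le d^{(1/2-\zeta)k}\qquad\text{for all }k\ge1 .
\end{equation}
Then no polynomial-time test has both error probabilities tending to zero.
\end{hyp}

This is a version, for several groups, of the usual conjecture that a non-Gaussian $k$th moment takes about $d^{k/2}$ observations to detect efficiently. Statistical query lower bounds of this kind go back to \citet{dks2017}.

The hypothesis also agrees with the low-degree method \citep{kunisky2019}. Put $x=\langle v,v'\rangle$ for two independent directions. The squared norm of the degree-$j$ part of the likelihood ratio is at most $\E x^j$ times the coefficient of $x^j$ in $\exp(\sum_k\beta_kx^k)$. Under \eqref{eq:hermite}, this is at most $(2\sqrt j\,d^{-\zeta})^j$, and the sum over $1\le j\le d^\zeta$ tends to zero. The Lipschitz condition excludes the nearly noiseless problems that lattice methods can solve \citep{zadik2022}. Low-degree predictions fail in some other models \citep{jia2026}, and Hypothesis~\ref{hyp:ngca} remains unproved. It is used only for the next theorem.

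The \emph{rank-one class} consists of the models satisfying Assumptions~\ref{ass:model}--\ref{ass:background} with $S_2=0$ and $S_1=\delta\sigma\sigma^\top$. Here $\sigma\in\{0,\pm1\}^p$ has support $\gcal$, and either $m/2\le|\gcal|\le2m$ or $\gcal=\emptyset$.

\begin{thm}[Computational lower bound]\label{thm:lower}
Assume Hypothesis~\ref{hyp:ngca}. Let $n\to\infty$ with \eqref{eq:standing} in force, let $\kappa$ be an integer dividing $p$, and suppose that
\[
n\delta^2\le n^{-\eta}\qquad\text{and}\qquad\kappa/\delta\le m\le n^{-\eta}m_- .
\]
Then no polynomial-time test of $D=0$ against $D\ne0$ has error probabilities tending to zero uniformly over the rank-one class. In particular, no polynomial-time method recovers $\gcal$ with probability tending to one uniformly over this class.
\end{thm}

The test has access to the raw data. The bound therefore covers methods based on Pearson or Spearman correlations, with or without subsampling. The next result, proved by standard arguments, shows that the obstacle is computational.

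\begin{thm}[Statistical limit]\label{thm:stat}
There are absolute constants $C,c>0$ such that the following hold under \eqref{eq:standing} for large $n$.
\begin{enumerate}
\item If $m\ge\kappa/\delta$ and $n\delta\ge C\log p$, an exhaustive search recovers $\gcal$ with probability at least $1-1/p$ throughout the rank-one class.
\item If $m$ is an integer with $2\le m\le p/2$ and $n\delta\le c\log p$, every method fails with probability at least $1/2$ on some rank-one model with $\Sigma_0=I$.
\end{enumerate}
\end{thm}

We now compare the two thresholds. Put $m_0=\kappa\bar p^{\,1/4+b/2}$. Lemma~\ref{lem:thresholds} shows that
\begin{equation}\label{eq:sandwich}
m_0\le m_-\le2m_+\le3n^{1/4}m_0 .
\end{equation}
For a simpler reading, take $\kappa=1$ and $n\delta^2\le n^{-\eta}$.
\begin{itemize}
\item If $p\le n^2$, then $m_-\asymp m_+\asymp\sqrt{p/(n\delta^2)}$. The threshold \eqref{eq:bbp} is attained against every admissible background, up to a factor $n^\eta$.
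\item If $p\ge n^{2+\eta}$, then $m_-\ge n^{\eta/4}\sqrt{p/(n\delta^2)}$. Under Hypothesis~\ref{hyp:ngca}, the threshold \eqref{eq:bbp} cannot be attained in polynomial time.
\item If $p$ is an even power of $n$, then $m_-\asymp m_+\asymp p^{1/4+b/2}$. At $n\asymp\log p/\delta$, this equals $p^{3/4}$ up to logarithmic factors.
\end{itemize}

\section{Discussion}\label{sec:discussion}

Weak covariance changes can be pooled efficiently at the optimal sample size, with no model for the genes outside the module. When $p$ is much larger than $n^2$, the module must be polynomially larger than sparse PCA would suggest, provided Hypothesis~\ref{hyp:ngca} holds. The background responsible is simple. It has about $\sqrt p$ unchanged modules of about $\sqrt p$ genes each, all slightly too weak to be found. Their random fluctuations amount to about $p^{1/4}$ modules, or $p^{3/4}$ genes, and a differential module below that size can hide among them.

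Several questions remain. We have not closed the gap in \eqref{eq:sandwich} for all $p$, and we do not know whether the exponent $4/5$ in Corollary~\ref{coro:free} is optimal. We also do not know whether Theorem~\ref{thm:lower} follows from the planted clique conjecture. Theorem~\ref{thm:upper} treats Gaussian covariance matrices with $m$ and $\delta$ known up to constants. Its sample splitting is costly, and we have not evaluated the algorithm on data. A version for rank correlations with data-driven tuning would be a useful next step.

\appendix
\section{Proofs}

Constants $C$ depend only on $A,\mu,\eta$ and may change from line to line. We take $n$ sufficiently large throughout. The supporting lemmas follow the proofs of the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $S=S_1+S_2$, so that $\Sigma=2\Sigma_0+S$ and $\Sigma_{ii}\le3$. Put $\omega=1/(n_0\delta)$, which can be made smaller than any given constant by increasing $C_1$. The condition on $m$ reads
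\[
\theta^2n^q\ge n^{2\eta}(p\kappa+p^2n^{-2q}).
\]
Since $n^q\le p/\kappa$, it gives $\theta\ge n^\eta\kappa$. Since $\theta^2n^q\le m^2$, it also gives $mn^q\ge n^\eta p$. Hence
\begin{equation}\label{eq:basic}
m\delta\ge\theta\ge n^\eta\kappa,\qquad \tau_*\ge n^{3\eta/2}(\kappa+pn^{-2q}),\qquad \tau_*\ge n^{\eta/2}\theta^2/m .
\end{equation}
If one repetition of a statistic lies in an interval with probability at least $0.9$, Hoeffding's inequality shows that the median lies there with probability at least $1-p^{-3}$. We use this at most $(R+2)p$ times, always conditionally on the earlier rounds and steps.

\medskip\noindent\emph{Step 1: hub removal.} For $\mathcal T\subset[p]$, let $c_i(\mathcal T)=\sum_{j\in\mathcal T}\Sigma_{ij}^{2q}$ and $V(\mathcal T)=\sum_{i\in\mathcal T}c_i(\mathcal T)$. We show by induction that $V(\rcal_r)\le4p\tau_r$. This holds for $r=0$ because $\tau_0\ge np$.

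In round $r$, write $c_i=c_i(\rcal_{r-1})$, $V=V(\rcal_{r-1})$ and $k=2q$. By Lemma~\ref{lem:variance}(a), the $i$th row of $\hat\Sigma$ has covariance at most $6\Sigma/n_0$. By Lemma~\ref{lem:variance}(b) and H\"older's inequality, one repetition of $\hat c_i$ has mean $c_i$ and variance at most
\[
\sum_{j=1}^k\binom kj\Big(\frac6{n_0}\Big)^j\sum_{l,l'\in\rcal_{r-1}}(\Sigma_{il}\Sigma_{il'})^{k-j}\Sigma_{ll'}^j
\le C\sum_{j=1}^k(c_i^2)^{1-j/k}\Big(\frac V{n_0^k}\Big)^{j/k}.
\]
The induction hypothesis and \eqref{eq:basic} give
\[
\frac V{n_0^k\tau_r^2}\le\frac{4pn^\eta}{n_0^k\tau_*}\le4n^{-\eta/2}(n/n_0)^k=o(1).
\]
By Chebyshev's inequality and the median bound, we may therefore assume that $|\hat c_i-c_i|\le\frac12\max(c_i,\tau_r)$ for all $i\in\rcal_{r-1}$. Genes with $c_i>4\tau_r$ are then removed, which completes the induction. Genes with $c_i\le\tau_r$ are kept.

By Assumption~\ref{ass:background} and \eqref{eq:basic}, $\sum_{i\in\gcal}c_i([p])\le C(m\kappa+\theta^2)=o(m\tau_*)$. A gene with $c_i([p])\le\tau_*$ is never removed. We conclude that
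\begin{equation}\label{eq:afterhub}
V(\rcal)\le4\theta^2n^{q-\eta/2},\qquad|\gcal\setminus\rcal|=o(m).
\end{equation}

\medskip\noindent\emph{Step 2: variance of the scores.} In Steps 2 and 3, all matrices are restricted to $\rcal\times\rcal$. Put $M=D^{\circ q}$. For $0\le j\le q$, put $K_j=S^{\circ(q-j)}\circ\Sigma^{\circ j}$ and $|u|_j^2=u^\top K_ju$. The Schur product theorem gives $0\preceq K_0\preceq\dots\preceq K_q$. Also, $(K_j)_{ii}\le C\delta^{q-j}$ and $\tr K_0\le2\theta$.

We have $K_q=K_0+\Sigma_0\circ Y$ for a positive semidefinite $Y$ with bounded diagonal. Since $\norm{X\circ Y}\le\norm X\max_iY_{ii}$ for such $Y$, the block of $K_q$ on $\gcal\cap\rcal$ has norm at most $2\theta+C\kappa\le C\theta$. Both $K_0$ and $M$ are supported on this block, and $\norm{Mu}^2\le2\theta|u|_0^2$ by \eqref{eq:contraction}. It follows that
\begin{equation}\label{eq:signal}
\tr(K_0K_j)\le C\theta^2,\qquad|Mu|_j^2\le C\theta^2|u|_0^2\qquad(0\le j\le q).
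\end{equation}
Next, with $\alpha=n^{-\eta/3}$, we claim that
\begin{equation}\label{eq:noise}
n_0^{-j}\tr(K_jK_q)\le\alpha\theta^2\qquad(1\le j\le q).
\end{equation}
For $j=q$ the trace is $V(\rcal)$, and \eqref{eq:afterhub} applies. For $j<q$ the trace is at most
\[
\delta^{q-j}\sum_{i,l\in\gcal\cap\rcal}|\Sigma_{il}|^{q+j}\le C(\theta^2+\theta\kappa\delta^{-j}).
\]
The left side of \eqref{eq:noise} is then at most $C\theta^2(n_0^{-1}+n^{-\eta})$, by \eqref{eq:basic} and $\omega\le1$. This proves the claim.

Fix $i\in\rcal$, and set $u_0=e_i$ and $u_t=W_tu_{t-1}/\theta$. One repetition of the score is $e_i^\top u_L$. Let $x_{j,t}=\E|u_t|_j^2$ and $y_t=\sum_{j=1}^qn_0^{-j}x_{j,t}$. Lemma~\ref{lem:variance}(c) and \eqref{eq:signal} give
\[
x_{j,t+1}\le Cx_{0,t}+C\theta^{-2}\sum_{l=1}^qn_0^{-l}x_{l,t}\tr(K_lK_j).
\]
Using \eqref{eq:signal}, \eqref{eq:noise} and $K_l\preceq K_q$, we obtain
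\[
x_{0,t+1}\le C(x_{0,t}+y_t),\qquad y_{t+1}\le C(x_{0,t}/n_0+\alpha y_t),\qquad x_{q,t+1}\le C(x_{0,t}+\alpha x_{q,t}).
\]
Initially $x_{0,0}\le\delta^q$, $y_0\le C\omega\delta^q$ and $x_{q,0}\le C$. Since $L$ is bounded and $1/n_0\le\omega\le1$, for all $t\le L$ we have
\[
x_{0,t}\le C\delta^q,\qquad y_t\le C\omega\delta^q,\qquad x_{q,t}\le C(\delta^q+\alpha^t).
\]
The choice of $L$ ensures $\alpha^{L-1}\le n^{-q}\le\delta^q$, so $x_{q,L-1}\le C\delta^q$.

With $w_t=(M/\theta)^{L-t}e_i$, we have the telescoping identity
\[
e_i^\top u_L-\big((M/\theta)^L\big)_{ii}=\theta^{-1}\sum_{t=1}^Lw_t^\top(W_t-M)u_{t-1}.
\]
The summands are martingale differences. By Lemma~\ref{lem:variance}(c), the $t$th summand has second moment at most $C\sum_{j\ge1}n_0^{-j}|w_t|_j^2x_{j,t-1}$. For $t<L$, \eqref{eq:signal} gives $|w_t|_j^2\le C\delta^q$, so this is at most $C\delta^qy_{t-1}\le C\omega\delta^{2q}$. For $t=L$, it is at most $C\sum_{j\ge1}n_0^{-j}\delta^{q-j}x_{q,L-1}\le C\omega\delta^{2q}$. Therefore
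\begin{equation}\label{eq:scorevar}
\var(e_i^\top u_L)\le C\omega/m^2 .
\end{equation}

\medskip\noindent\emph{Step 3: mean of the scores.} The mean $((M/\theta)^L)_{ii}$ is zero for $i\notin\gcal$. For $i\in\gcal\cap\rcal$, \eqref{eq:afterhub} gives $\sum_{j\in\rcal}D_{ij}^2\ge m\delta^2/(2\mu)$. This sum has at most $2m$ nonzero terms, so Jensen's inequality gives
\[
\big((M/\theta)^2\big)_{ii}\ge2(4\mu)^{-q}/m=16\mu c_0/m .
\]
Let $(\lambda_k,v_k)$ be the eigenpairs of $M/\theta$. By \eqref{eq:contraction}, $\sum_k|\lambda_k|\le\tr K_0/\theta\le2$. Hence
\[
\sum_i\ \sum_{k:|\lambda_k|\le c_0}\lambda_k^2v_{ki}^2\le2c_0,
\]
and the inner sum exceeds $8\mu c_0/m$ for at most $m/(4\mu)$ genes. Since $L$ is even, every other gene in $\gcal\cap\rcal$ has mean score at least $c_0^{L-2}\cdot8\mu c_0/m\ge2c_0^L/m$. For small $\omega$, \eqref{eq:scorevar} and the median bound now give
\begin{equation}\label{eq:seed}
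\scal\subset\gcal,\qquad|\gcal\setminus\scal|\le m/(2\mu).
\end{equation}
If $\gcal$ is empty, we are done. Otherwise $|\gcal|\ge m/\mu$, so $\scal$ is nonempty.

\medskip\noindent\emph{Step 4: refinement.} On $\scal$, each population covariance has trace at most $4m$ and norm at most $3m\delta$. Apply Lemma~\ref{lem:kl} to both reserved half samples with $t=2\log p$, and recall that $\kappa=o(m\delta)$. With probability at least $1-2p^{-2}$, the estimate of $\Sigma_{\scal,\scal}$ is within $m\delta/(16\mu)$ of $S_{\scal,\scal}$ in norm. Weyl's inequality and $\tr S\le2m\delta$ then show that $\hat P$ has rank at most $32\mu$. Moreover, every unit vector $w\in\bR^{\scal}$ with $\hat Pw=0$ satisfies $w^\top S_{\scal,\scal}w\le m\delta/(4\mu)$.

Let $i\in\gcal$. For such $w$, \eqref{eq:contraction} gives $(w^\top D_{\scal,i})^2\le S_{ii}\,w^\top S_{\scal,\scal}w\le m\delta^2/(4\mu)$. By \eqref{eq:seed}, $\norm{D_{\scal,i}}^2\ge m\delta^2/(2\mu)$. Thus $\norm{\hat PD_{\scal,i}}\ge\frac12\delta\sqrt{m/\mu}$. For $i\notin\gcal$, this norm is zero. For every $i$, Lemma~\ref{lem:variance}(a) gives, conditionally on $\hat P$,
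\[
\E\norm{\hat P(\hat D-D)_{\scal,i}}^2\le\frac6{n_0}\tr(\hat P\Sigma_{\scal,\scal})\le C\omega m\delta^2 .
\]
For small $\omega$, Markov's inequality and the median bound give $\hat\gcal=\gcal$. The total failure probability is at most $(R+4)p^{-2}\le1/p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:free}]
Positive semidefiniteness gives $\sum_{i\in\gcal}\Sigma_{0,ij}^2\le\kappa_0\Sigma_{0,jj}\le\kappa_0$ for each $j$. A nonempty module has at least $m/\mu$ genes, so Assumption~\ref{ass:background} holds with $\kappa=\mu\kappa_0p/m$. Then $\bar p=m/(\mu\kappa_0)\ge n$, and \eqref{eq:sandwich} gives $m_+=O(n^{1/4}pm^{-1/4})$. Since $m^{5/4}\ge pn^{1/4+5\eta/4}$, we have $m\ge n^\eta m_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Copying each gene $\kappa$ times maps the rank-one class with parameters $(p/\kappa,m/\kappa,1)$ into the class with parameters $(p,m,\kappa)$. We may therefore take $\kappa=1$. Put $\epsilon=m/p$. The term $q=1$ in \eqref{eq:thresholds} shows that $m_-^2\le np+p^{3/2}\le2p^2$, so $\epsilon\to0$.

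\medskip\noindent\emph{Step 1: a random background.} Regard each gene as a vector in $\bR^{2n}$, with its first $n$ coordinates coming from the first sample. Set
\[
\zeta=\frac\eta{A+2},\qquad\gamma=n^{-1/2-\zeta},\qquad N=p^{1/2}n^\zeta,\qquad J=\lceil8A/\zeta\rceil,\qquad t=\frac1{8J^2N}.
\]
Let $\phi$ be the standard Gaussian law on $\bR^{2n}$. For $\xi\in\bR^{2n}$, let $H_\xi$ be the Gaussian law with mean $\sqrt\gamma\,\xi$ and covariance $(1-\gamma)I$.

Let $\Pi$ be a Poisson process of pairs $(\xi,\ell)\in\bR^{2n}\times[J]$, with intensity $N\phi$ for each $\ell$. Each pair describes a background module with latent factor $\xi$ and relative size $\ell$. If $|\Pi|>2JN$, we declare a failure and count the output of any test as $0$. This has probability $e^{-\Omega(N)}$. Otherwise, draw $p$ genes independently from
\begin{equation}\label{eq:Q}
Q=\tfrac12H_0+t\sum_{(\xi,\ell)\in\Pi}\ell\,(H_\xi-H_0)+\tfrac12\Gamma .
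\end{equation}
The total weight of $H_0$ in this mixture is at least $1/4$. Under $\p_0$, take $\Gamma=\phi$. Under $\p_1$, draw a standard Gaussian $f\in\bR^n$, write $\sqrt\delta\,(f,0)=rv$ with $r\ge0$ and $\norm v=1$, and take
\[
\Gamma=\Gamma_0:=(1-2\epsilon)\phi+\epsilon\,\phi(\cdot-rv)+\epsilon\,\phi(\cdot+rv).
\]

Condition on the number of modules of each size and on the mixture component assigned to each gene. These are independent of the latent factors. The data then form two Gaussian samples with $D=\delta\sigma\sigma^\top$, where $\sigma$ records the assignments to $\pm rv$. The background has variances at most one, and in it each gene of $\gcal$ is uncorrelated with every other gene. Under $\p_0$ we have $\gcal=\emptyset$. Under $\p_1$, $|\gcal|$ is binomial with mean $m\to\infty$. Up to events of vanishing probability, both laws are thus mixtures over the rank-one class.

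Suppose, for a contradiction, that a polynomial-time test $F$ has $\E_0F\to0$ and $\E_1F\to1$. By averaging, we can fix $r$ with $r^2\le2n\delta$ so that the power given $r$ still tends to one. From now on $\p_1$ uses this value. The direction $v$ remains uniform on the unit sphere of the first $n$ coordinates.

\medskip\noindent\emph{Step 2: moving the low-order signal into the background.} As a function of $u=\langle z,v\rangle$, the density of $\Gamma_0$ with respect to $\phi$ is
\[
1+2\epsilon\sum_{k=2,4,\dots}\frac{r^k}{\sqrt{k!}}h_k(u).
\]
Let $k_1\le A+2$ be the least even integer with $n^{k_1}>p$, and let $\mathcal K=\{2,4,\dots,k_1-2\}$, which may be empty. Taking $q=k/2$ in \eqref{eq:thresholds}, the condition $m\le n^{-\eta}m_-$ gives
\begin{equation}\label{eq:small}
m^2(n\delta)^k\le2n^{-2\eta}p^{3/2}\quad(k\in\mathcal K),\qquad m^2(n\delta^2)^{k_1/2}\le2n^{-2\eta}p .
\end{equation}
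Define the polynomial
\[
\psi^*=\frac\epsilon{Nt}\sum_{k\in\mathcal K}\frac{(r^2/\gamma)^{k/2}}{\sqrt{k!}}h_k .
\]
Here $Nt$ is a constant. For $k\in\mathcal K$, \eqref{eq:small} shows that the coefficient $\psi^*_k$ of $h_k$ satisfies
\begin{equation}\label{eq:coef}
N(\psi_k^*)^2\le Cn^{k/2-2\eta+(k+1)\zeta}\le Cn^{k/2-\eta}.
\end{equation}
Since $n^{k/2}\le\sqrt p\le N$, the Gaussian $L^2$ norm satisfies $\norm{\psi^*}_2^2\le Cn^{-\eta}$.

Obtain $\psi$ by clipping $\psi^*$ to $[-2^{-J-2},2^{-J-2}]$ and subtracting the Gaussian mean. Then $\psi$ is even, has mean zero, and satisfies $|\psi|\le2^{-J-1}$. Gaussian moments of polynomials of bounded degree are comparable, so for every fixed $j$,
\[
\norm{\psi-\psi^*}_2\le C_j\norm{\psi^*}_{2j}^j\le C_j'n^{-\eta j/2}.
\]
In particular, $\norm{\psi-\psi^*}_2\le1/p$. Define $\chi$ by
\begin{equation}\label{eq:chi}
\chi(\langle\cdot,v\rangle)\,\phi=\int\psi(\langle\xi,v\rangle)\,H_\xi\,\phi(d\xi)=\int\psi(\langle\xi,v\rangle)\,(H_\xi-H_0)\,\phi(d\xi).
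\end{equation}
This is the Ornstein--Uhlenbeck transform of $\psi$. It satisfies $|\chi|\le2^{-J-1}$, and its Hermite coefficients are $\chi_k=\gamma^{k/2}\psi_k$.

Put $a_\ell=(-1)^{\ell-1}\binom J\ell/\ell$ for $\ell\in[J]$. A $J$th finite difference annihilates polynomials of degree below $J$, so
\begin{equation}\label{eq:sizes}
\sum_\ell a_\ell\,\ell=1,\qquad\sum_\ell a_\ell\,\ell^j=0\quad(2\le j\le J),\qquad\sum_\ell|a_\ell|\le2^J .
\end{equation}
For $\lambda\in[0,1]$, define $\p^{(\lambda)}$ by making two changes to $\p_1$. The modules of size $\ell$ now have intensity
\[
N\{1+\lambda a_\ell\psi(\langle\xi,v\rangle)\}\,\phi(d\xi),
\]
and in \eqref{eq:Q} we use $\Gamma=\Gamma_\lambda:=\Gamma_0-2\lambda Nt\,\chi(\langle\cdot,v\rangle)\phi$. These measures are nonnegative, and their total masses do not depend on $\lambda$. We have $\p^{(0)}=\p_1$. The laws with $\lambda>0$ serve only as tools in the proof and need not belong to the Gaussian model.

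\medskip\noindent\emph{Step 3: the test does not notice the move.} Fix $v$. Let $\Phi(Q)=\int F\,dQ^{\otimes p}$, where $F$ is identified with its probability of returning $1$. With $\Lambda_\lambda$ denoting the intensity of $\Pi$, the power under $\p^{(\lambda)}$ is
\[
\pi(\lambda)=\sum_{k\le2JN}\frac{e^{-JN}}{k!}\int\Phi(Q)\,d\Lambda_\lambda^{\otimes k}.
\]
This is a polynomial in $\lambda$. Write $\varphi_\xi(s)=\Phi(Q+s(H_\xi-H_0))$ and
\begin{equation}\label{eq:Delta}
\Delta(\xi)=\sum_\ell a_\ell\{\varphi_\xi(\ell t)-\varphi_\xi(0)\}-t\varphi_\xi'(0).
\end{equation}
Differentiating $\Lambda_\lambda^{\otimes k}$ adds one module with signed intensity $Na_\ell\psi\phi$. This produces the terms $a_\ell\varphi_\xi(\ell t)$, from which $a_\ell\varphi_\xi(0)$ can be subtracted because $\psi$ has mean zero. By \eqref{eq:chi}, differentiating $\Gamma_\lambda$ inside $Q$ produces the last term of \eqref{eq:Delta}. Hence
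\begin{equation}\label{eq:derivative}
\pi'(\lambda)=N\,\E\Big[\mathbf 1\{|\Pi|\le2JN-1\}\int\psi(\langle\xi,v\rangle)\,\Delta(\xi)\,\phi(d\xi)\Big]+O(pe^{-\Omega(N)}).
\end{equation}
The remainder comes from the largest value of $k$.

Write $Q=\frac14H_0+\frac34Q'$. Given $(\Pi,v,\lambda)$, the law $Q'$ can be sampled efficiently. Its only non-Gaussian component is proportional to $(1-2\epsilon-2\lambda Nt\chi)\phi$. To sample that component, draw $\xi$ by rejection from the law proportional to $(1-2\epsilon-2\lambda Nt\psi)\phi$, and then draw from $H_\xi$. The expected number of trials is bounded. Expected polynomial time is enough here, since a test can be stopped after polynomially many steps at a vanishing cost in error.

Let $F'$ replace each input gene, with probability $3/4$, by a draw from $Q'$, and then apply $F$. Then $\varphi_\xi(s)$ is the probability that $F'$ returns $1$ on genes drawn from $H_0+4s(H_\xi-H_0)$. Lemma~\ref{lem:flat} gives $\int|\Delta|\,d\phi\le1/p$. This bound is uniform in $(\Pi,v,\lambda)$, because a sequence of violating values could be supplied to $F'$ as advice. Since $N\le p^{5/6}$, \eqref{eq:derivative} shows that $\pi'(\lambda)\to0$ uniformly. Thus $F$ has power tending to one under $\p^{(1)}$.

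\medskip\noindent\emph{Step 4: a hidden direction problem.} In dimension $n$, take $J$ groups of $\lfloor2JN\rfloor$ vectors and one group of $p$ vectors. Along the hidden direction, let their densities with respect to the standard Gaussian law be
\[
1+a_\ell\psi\quad(\ell\in[J]),\qquad\qquad1+2\epsilon\sum_{k=2,4,\dots}\frac{r^k}{\sqrt{k!}}h_k-2Nt\chi .
\]
Append $n$ independent standard Gaussian coordinates to every vector. Draw the Poisson numbers of modules, take their latent factors from the first $J$ groups, and take the draws from $\Gamma$ in \eqref{eq:Q} from the last group. This efficient procedure maps the null to $\p_0$ and the alternative to $\p^{(1)}$. Followed by $F$, it solves the hidden direction problem.

It remains to check the conditions of Hypothesis~\ref{hyp:ngca}. The Lebesgue densities are uniformly Lipschitz. For the first $J$ groups, this holds because $\psi^*$ has bounded degree and bounded coefficients. The last density is a signed mixture, of bounded total variation, of Gaussian densities with variance at least $1/2$.

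For odd $k$, we have $\beta_k=0$. For even $k$, replacing $\psi$ by $\psi^*$ changes $\sqrt{\beta_k}$ by $o(1)$, uniformly in $k$, so we compute with $\psi^*$. For $k\in\mathcal K$, the coefficient of the last group cancels, and \eqref{eq:coef} gives $\beta_k\le Cn^{k/2-\eta}$. For even $k\ge k_1$, only the last group contributes. By \eqref{eq:small} and $n\delta^2\le n^{-\eta}$,
\[
\beta_k=\frac{4p\epsilon^2r^{2k}}{k!}\le\frac{8m^2}p(n\delta^2)^{k/2}n^{k/2}\le16\,n^{k/2-2\eta-\eta(k-k_1)/2}.
\]
Since $\zeta k_1\le\eta$ and $\zeta\le\eta/2$, both bounds are $o(n^{(1/2-\zeta)k})$, uniformly in $k$. So \eqref{eq:hermite} holds, which contradicts Hypothesis~\ref{hyp:ngca}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
For part 1, let $k=\lceil1/\delta\rceil$. Let $\mathcal W$ be the set of averages of $k$ signed coordinate vectors, with repetition allowed, so that $|\mathcal W|\le(2p)^k$. Compute $\hat\Sigma_1$ and $\hat\Sigma_2$ from the first halves of the samples. By chi-squared tail bounds, with probability at least $1-p^{-2}$, each $w^\top\hat\Sigma_jw$ is within a factor $1\pm0.02$ of $w^\top\Sigma_jw$, for all $w\in\mathcal W$ and $j=1,2$. Search for $w\in\mathcal W$ with $w^\top\hat\Sigma_1w>1.2\,w^\top\hat\Sigma_2w$, and return $\emptyset$ if there is none. Any such $w$ has $w^\top Dw>w^\top\Sigma w/15$. In particular, none exists when $D=0$.

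If $\gcal\ne\emptyset$, let $w$ average $\sigma_ie_i$ over $k$ independent uniform indices in $\gcal$. Then $w^\top Dw=\delta$ and $\E\,w^\top\Sigma_0w\le1/k+\kappa/|\gcal|\le3\delta$. Some realization has $w^\top\Sigma_2w\le\frac34w^\top\Sigma_1w$, so the search succeeds.

For the vector $w$ that is found, $(Dw)_i=0$ outside $\gcal$. On $\gcal$,
\[
|(Dw)_i|=\sqrt{\delta\,w^\top Dw}\ge\sqrt{\delta\,w^\top\Sigma w/15}.
\]
Compute $\hat D$ from the second halves. Bernstein's inequality gives $\max_i|((\hat D-D)w)_i|\le C'\sqrt{w^\top\Sigma w\,\log p/n}$ with probability at least $1-p^{-2}$, for an absolute constant $C'$. Thresholding $|(\hat Dw)_i|$ at $\frac18\{\delta\,w^\top(\hat\Sigma_1+\hat\Sigma_2)w\}^{1/2}$ therefore recovers $\gcal$.

For part 2, take $\Sigma_0=I$, positive signs, and $\gcal=[m-1]\cup\{j\}$ for $m\le j\le p$. The Kullback--Leibler divergence between any two of these models is
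\[
\frac{n(m\delta)^2}{2(1+m\delta)}\Big\{1-\Big(1-\frac1m\Big)^2\Big\}\le n\delta .
\]
There are at least $p/2$ models, and Fano's inequality completes the proof.
\end{proof}

The next lemma uses the notation of the proof of Theorem~\ref{thm:lower}. It says that the response of an efficient test to one hidden module is, for our purposes, a polynomial of degree $J$ in the size of that module. Its proof uses Hypothesis~\ref{hyp:ngca} only for a single weak cluster of about $3\sqrt p$ genes in white noise.

\begin{lem}\label{lem:flat}
Assume Hypothesis~\ref{hyp:ngca}. Let $F$ be a polynomial-time test on $p$ vectors in $\bR^{2n}$. Let $\varphi_\xi(s)$ be its probability of returning $1$ on independent draws from $H_0+4s(H_\xi-H_0)$, and define $\Delta$ by \eqref{eq:Delta}. Then $\int|\Delta|\,d\phi\le1/p$ for all large $n$.
\end{lem}

\begin{proof}
Identify $F$ with its probability of returning $1$. Let $F=\sum_{j=0}^pF_j$ be its orthogonal Hoeffding decomposition under $H_0^{\otimes p}$, where $F_j$ collects the terms involving exactly $j$ genes. Let $T_\rho F$ be the expected value of $F$ after each gene is kept with probability $\rho$ and otherwise redrawn from $H_0$. Then $T_\rho F=\sum_j\rho^jF_j$. Put $\rho=4t\sqrt p=n^{-\zeta}/(2J^2)$. By \eqref{eq:sizes},
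\[
G:=\sum_\ell a_\ell(T_{\ell\rho}F-F_0)-\rho F_1=\sum_{j>J}\Big(\sum_\ell a_\ell(\ell\rho)^j\Big)F_j .
\]
The second expression shows that $\int G^2\,dH_0^{\otimes p}\le4^Jn^{-2\zeta J}$. Since $F_1=\sum_i(\E[F\mid z_i]-\E F)$, the first expression shows that $|G|\le2^J+\rho p\le p$. It also shows that simulation estimates $G$ at any input to within $p^{-2}$, in polynomial time and with failure probability at most $e^{-p}$. Finally, $\Delta(\xi)$ is the mean of $G$ when the genes are drawn from $(1-p^{-1/2})H_0+p^{-1/2}H_\xi$.

Suppose that $\int|\Delta|\,d\phi>1/p$ for infinitely many $n$, and restrict attention to these $n$. When $\xi\sim\phi$ and the genes are drawn as above, the event $\mathcal B=\{|G|\ge1/(2p)\}$ has probability at least $1/(2p^2)$. Except with exponentially small probability, $\norm\xi^2\le4n$ and at most $2\sqrt p$ genes are drawn from $H_\xi$.

Rescale all vectors so that $H_0$ is standard Gaussian, and stack the genes as the rows of a matrix. By averaging, there are $j_0\le2\sqrt p$ and $r_0^2\le8n^{1/2-\zeta}$ such that
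\[
\p(\Theta+E\in\mathcal B)\ge1/(5p^2).
\]
Here $E$ is a standard Gaussian matrix. The independent matrix $\Theta$ has $j_0$ uniformly chosen rows equal to one uniformly random vector of norm $r_0$, and its other rows are zero. Call a fixed matrix $\Theta$ \emph{good} if $\p(\Theta+E\in\mathcal B)\ge1/(10p^2)$. The random $\Theta$ just described is good with probability at least $1/(10p^2)$.

Consider the hidden direction problem in dimension $2n$ with one group of $p$ vectors, whose law along the direction is
\[
(1-3p^{-1/2})\,N(0,1)+3p^{-1/2}\,N(2r_0,1).
\]
It has $\beta_k=9(2r_0)^{2k}/k!$, so it satisfies \eqref{eq:hermite} with $\zeta/2$ in place of $\zeta$. We will solve it in polynomial time.

Given an input $Z$, draw $U$ uniformly from $[0,1]$. Keep each row with probability $U$, and replace the other rows by fresh standard Gaussian vectors. Permute the rows uniformly and apply one uniformly random rotation to all of them. Call the result $Z'$, and output
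\[
Y=\tfrac12Z'+\tfrac{\sqrt3}2Z'',
\]
where $Z''$ is a fresh standard Gaussian matrix. Repeat this $p^{13}$ times, and reject the null if some estimate of $|G(Y)|$ is at least $1/(3p)$.

Under the null, each $Y$ is standard Gaussian. A rejection with an accurate estimate requires $|G(Y)|\ge1/(4p)$. By Chebyshev's inequality and $\zeta J\ge8A$, the rejection probability is at most $16\cdot4^Jp^{15}n^{-2\zeta J}+o(1)=o(1)$.

Under the alternative, $Z'=2\Theta+E$, where $E$ is standard Gaussian and independent of the signal matrix $\Theta$. With probability tending to one, the input has at least $2\sqrt p$ shifted rows. Condition on such an input and on its hidden variables. The number of shifted rows that are kept is uniform over its possible values, so it equals $j_0$ with probability at least $1/(p+1)$. Given this, the permutation and rotation give $\Theta$ the law described above. Hence $\Theta$ is good with conditional probability at least $1/(20p^3)$.

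For a good $\Theta$, let $\mathcal E_\Theta$ be the set of matrices $E$ for which $\p(Y\in\mathcal B\mid\Theta,E)<p^{-8}$. The matrices $E$ and $Y-\Theta$ are standard Gaussian with correlation $1/2$. Lemma~\ref{lem:borell} gives
\[
p^{-8}\,\p(E\in\mathcal E_\Theta)\ge\p(E\in\mathcal E_\Theta)^2(10p^2)^{-2},
\]
so $\p(E\in\mathcal E_\Theta)\le100p^{-4}$. Thus the event that $\Theta$ is good and $E\in\mathcal E_\Theta$ has unconditional probability at most $100p^{-4}$. By Markov's inequality, its probability given the input and the hidden variables is at most $1/(40p^3)$, except with probability $O(1/p)$.

It follows that, with probability tending to one,
\[
\p(Y\in\mathcal B\mid Z)\ge p^{-8}/(40p^3)\ge p^{-12}.
\]
One of the $p^{13}$ repetitions then leads to rejection with probability tending to one. This contradicts Hypothesis~\ref{hyp:ngca}.
\end{proof}

\begin{lem}\label{lem:variance}
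Under Assumption~\ref{ass:model}, put $S=S_1+S_2$ and $K_j=S^{\circ(q-j)}\circ\Sigma^{\circ j}$. For every $l\ge0$, there is a symmetric matrix $C_l$ with $\norm{C_l}\le1$ and
\begin{equation}\label{eq:contraction}
D^{\circ l}=(S^{\circ l})^{1/2}\,C_l\,(S^{\circ l})^{1/2}.
\end{equation}
Moreover, the following hold. All statements remain true on any fixed subset of the genes.
\begin{enumerate}
\item[(a)] For any fixed matrix $X$, both $\tr(X^\top\hat D)$ and $\tr(X^\top\hat\Sigma)$ have variance at most $(2/n_0)\tr(X^\top\Sigma X\Sigma)$.
\item[(b)] If $z_1,\dots,z_k$ are independent copies of a random vector with mean $\bar z$ and covariance at most $\Psi$, then
\[
\cov(z_1\circ\dots\circ z_k)\preceq\sum_{j=1}^k\binom kj(\bar z\bar z^\top)^{\circ(k-j)}\circ\Psi^{\circ j}.
\]
\item[(c)] If $W$ is the entrywise product of $q$ independent copies of $\hat D$, then for every fixed vector $u$,
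\[
\cov(Wu)\preceq\sum_{j=1}^q\binom qj\Big(\frac2{n_0}\Big)^j(u^\top K_ju)\,K_j .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Expanding $(S_1\pm S_2)^{\circ l}$ and using the Schur product theorem gives $-S^{\circ l}\preceq D^{\circ l}\preceq S^{\circ l}$, which is equivalent to \eqref{eq:contraction}.

For $x\sim N(0,\Sigma_j)$, we have $\var(x^\top Xx)\le2\tr(X^\top\Sigma_jX\Sigma_j)$. Adding over the two samples proves (a), because the cross terms in $\tr(X^\top\Sigma X\Sigma)$ are nonnegative. For (b), the second-moment matrix of the product is $(\bar z\bar z^\top+\cov z_1)^{\circ k}$. Expand it and apply the Schur product theorem.

For (c), apply (b) to $\hat D$ viewed as a vector, with $\Psi=(2/n_0)\Sigma\otimes\Sigma$ from (a). For any $w$, this gives
\[
\var(w^\top Wu)\le\sum_{j=1}^q\binom qj\Big(\frac2{n_0}\Big)^j\tr\big(D^{\circ(q-j)}X_jD^{\circ(q-j)}Y_j\big),
\]
where $X_j=\diag(w)\Sigma^{\circ j}\diag(w)$ and $Y_j=\diag(u)\Sigma^{\circ j}\diag(u)$. For positive semidefinite $X$ and $Y$, we have $\tr(C_lXC_lY)\le\tr X\tr Y$. By \eqref{eq:contraction}, the $j$th trace is therefore at most
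\[
\tr(S^{\circ(q-j)}X_j)\,\tr(S^{\circ(q-j)}Y_j)=(w^\top K_jw)(u^\top K_ju).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:thresholds}
Under \eqref{eq:standing}, the inequalities \eqref{eq:sandwich} and the three comparisons that follow them hold.
\end{lem}

\begin{proof}
Put $x=n^q/\sqrt{\bar p}$. After multiplication by $\kappa^2$, the two ratios in \eqref{eq:thresholds} equal
\[
m_0^2(x^{2b-1}+x^{2b-3})\qquad\text{and}\qquad m_0^2(x^{2b-1}+x^{2b-2}).
\]
The second is at least $m_0^2$, and it is at most $3/2$ times the first. This gives $m_0\le m_-\le2m_+$.

Write $\bar p=n^a$ and take $q=\lceil a/2+1/2-b\rceil$. Then $1\le q\le a$ and $n^{1/2-b}\le x\le n^{3/2-b}$. Both $x^{2b-1}$ and $x^{2b-3}$ are at most $n^{(2b-1)(3-2b)/2}\le n^{1/2}$. Hence $m_+^2\le2n^{1/2}m_0^2$, which completes \eqref{eq:sandwich}.

Now let $\kappa=1$ and $n\delta^2\le n^{-\eta}$. Every ratio in \eqref{eq:thresholds} is at least $p/(n\delta^2)$. If $p\le n^2$, the ratios with $q=1$ are at most twice this value. If $p\ge n^{2+\eta}$, the second ratio exceeds this value by a factor at least $n^{\eta/2}$ for $q=1$, and at least $n^\eta$ for $q\ge2$. If $p$ is an even power of $n$, we can take $x=1$.
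\end{proof}

\begin{lem}[\citealp{kl2017}]\label{lem:kl}
Let $\hat\Psi$ be the sample second-moment matrix of $n$ independent $N(0,\Psi)$ vectors, and put $r=\tr\Psi/\norm\Psi$. There is an absolute constant $C$ such that for every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\norm{\hat\Psi-\Psi}\le C\norm\Psi\max\big\{\sqrt{r/n},\ r/n,\ \sqrt{t/n},\ t/n\big\}.
\]
\end{lem}

\begin{lem}[Reverse hypercontractivity; \citealp{borell1982}]\label{lem:borell}
Let $X$ and $X'$ be independent standard Gaussian vectors, and put $Y=\frac12X+\frac{\sqrt3}2X'$. For all measurable sets $\mathcal E$ and $\mathcal B$,
\[
\p(X\in\mathcal E,\ Y\in\mathcal B)\ge\p(X\in\mathcal E)^2\,\p(Y\in\mathcal B)^2 .
\]
\end{lem}

\end{document}
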